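# Critical Divergence Orders for Sensitivity to Higher-Lag Serial Dependency

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam's robust sensitivity analysis measures the dependency added by each lag of a stationary input with a Pearson $\phi^2$-coefficient, and approximates the worst-case output over a fixed time horizon. We determine how strong this measurement must be to control the input over long horizons. Consider Markov inputs of order $p$ that have a fixed nonatomic marginal and densities relative to the i.i.d. benchmark. Suppose that the dependency at each lag is at most $\eta$ in the Cressie–Read divergence of order $r>1$, where $r=2$ is Pearson's case. If
$$r\ \ge\ \frac{1}{\sin^2\big(\pi/(2p+2)\big)},$$
the worst-case maximal correlation between past and future is of order $\sqrt\eta$. Otherwise it equals 1 for every $\eta>0$. Thus Pearson's coefficient is exactly critical for one lag and insufficient for two. We also characterize the lag-dependent orders $r_k$ that work. The choice $r_k=4k^2$ works for infinitely many lags, and the constant 4 cannot be lowered.

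For a bounded cost and a fixed horizon, all orders give the same first order sensitivity. We then consider a stable single-server queue with light-tailed service times, whose interarrival times can be shorter than the mean service time. At or above the critical order, the first order approximation of the worst-case mean waiting time holds uniformly up to steady state. Below it, the worst-case steady-state mean is infinite.

## 1 Introduction

A simulation driven by i.i.d. inputs can misjudge a system whose real inputs arrive in long runs. Lam [7] proposed to assess this risk without building a dependent model. One maximizes the performance measure over stationary Markov inputs of order $p$ with the benchmark marginal, subject to a small Pearson $\phi^2$-coefficient at each lag. For a bounded cost and a fixed horizon, his Theorem 4 bounds the worst-case deviation, to first order, by a sum of analysis-of-variance terms, one per lag. He lists the extension to steady state as a future direction.

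Such an extension needs the constraints to prevent the input from remembering its past for a long time. With one lag they do, by the classical fact that the maximal correlation is at most $\phi$ [11]. With more lags the matter is less clear. The coefficient at lag $k$ averages over the $k-1$ intermediate inputs, so it barely registers strong dependency that follows a rare pattern. The lower lags can in turn make that pattern more likely. A natural remedy is to penalize large likelihood ratios more heavily, by replacing the square in Pearson's coefficient with a higher power.

We find exactly which powers suffice. The answer is given by a two-term linear recursion. When its solution is nondecreasing, we prove a multi-lag version of the classical inequality, with absolute constants. When it is not, we construct inputs whose coefficients are arbitrarily small and whose past and future are almost perfectly correlated. There is no intermediate behavior, and the boundary belongs to the favorable side.

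This distinction is invisible to first order at any fixed horizon. We show that Lam's first order bound is attained, with the same coefficient for every power. Yet for the mean waiting time in a queue, the recursion decides whether that coefficient describes the steady state or misses an infinite worst case.

We close with related work. Besides [7], the closest results are the inequality in Rényi [11] and its use by Beare [1] to obtain mixing of first order chains with square-integrable copula densities. Peyre [10] bounds the maximal correlation between two blocks by pairwise conditional maximal correlations. These must be small uniformly over the conditioning values, whereas our hypotheses are averages. The factorization from which we start is the vine decomposition of Bedford and Cooke [2], and the divergences are those of Cressie and Read [3]. For perturbations of a single distribution, it is known that smooth divergences share a first order expansion (see, e.g., [4]), and Lam [8] treats i.i.d. inputs over random horizons. The weights in Lemma 2 come from an alternating independence polynomial, as in Shearer's form of the local lemma [12]. The constant in $4k^2$ is the one in Kneser's oscillation criterion [6].

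## 2 Problem Framework

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$. Under the benchmark $P_0$, the inputs $\{X_t\}_{t\in\mathbb Z}$ are i.i.d. with law $\mu$. Let $\mathcal P$ be the set of stationary laws with marginal $\mu$ whose finite-dimensional distributions are absolutely continuous with respect to those of $P_0$. As in [7], *$p$-dependent* means Markov of order $p$. For $p=\infty$ this imposes no restriction. Integrals with no measure shown are taken against products of $\mu$.

For $P\in\mathcal P$ and an integer interval $I$, let $f_I$ be the density of $X_I=(X_t)_{t\in I}$. It equals 1 if $I$ is empty or a singleton. An interval $I=[s,t]$ has *lag* $t-s$. For lag $k\ge1$, put
$$\tilde f_I=\frac{f_{[s,t-1]}\,f_{[s+1,t]}}{f_{[s+1,t-1]}},\qquad L_I=\frac{f_I}{\tilde f_I},$$
with $0/0=0$. Under the density $\tilde f_I$, the two end inputs are conditionally independent given those between them. Thus $L_I$ is the likelihood ratio called $L_k$ in [7, Section 5]. All these quantities are positive $P$-a.s., and $L_I=1$ a.s. if $P$ is $p$-dependent and $k>p$.

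For $r>1$, the lag-$k$ coefficient of order $r$ is
$$\phi_{k,r}^2(P)=\int\psi_r(L_I)\tilde f_I=\frac{2\,(E_PL_I^{r-1}-1)}{r(r-1)},\qquad \psi_r(x)=\frac{2\,(x^r-1-r(x-1))}{r(r-1)}.$$
Since $\psi_2(x)=(x-1)^2$, the case $r=2$ is Lam's coefficient. We also use the conditional mutual information $\iota_k=E_P\log L_I$. From $\log x\le (x^{r-1}-1)/(r-1)$ we get
$$0\le\iota_k\le \tfrac r2\,\phi^2_{k,r}.\tag{1}$$

Given orders $\mathbf r=(r_1,\dots,r_p)$, all greater than 1, we study the programs
$$\begin{aligned}\max/\min\quad &E_P[h(X_1,\dots,X_T)]\\ \text{subject to}\quad&\phi^2_{k,r_k}(P)\le\eta,\quad k=1,\dots,p,\\ &P\in\mathcal P\text{ is }p\text{-dependent}.\end{aligned}\tag{2}$$
Write $\mathcal U(\eta)$ for the feasible set. When every $r_k=2$, this is formulation (47) of [7] with a common radius.

We measure the memory of the input by the maximal correlation
$$\rho(P)=\sup\operatorname{Corr}_P(F,G),$$
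where $F$ and $G$ range over nonconstant square-integrable functions of $\{X_t\}_{t\le0}$ and $\{X_t\}_{t\ge1}$, respectively.

## 3 A Warm-Up: The Reach of the Classical Inequality

Fix $n\ge1$. Call $[s,t]$ a *crossing* interval if $s\le0<t$. There are $k$ crossing intervals of lag $k$. Let $\mathcal C$ consist of those that lie in $[1-n,n]$ and have lag at most $p$. For a $p$-dependent $P$, telescoping in both endpoints gives
$$\prod_{J\in\mathcal C:\,J\subset[s,t]}L_J=\frac{f_{[s,t]}}{f_{[s,0]}f_{[1,t]}}\qquad P\text{-a.s.}\tag{3}$$
for every crossing $[s,t]\subset[1-n,n]$. In particular, the density of the joint law of the two blocks with respect to the product of their laws is
$$\Lambda=\frac{f_{[1-n,n]}}{f_{[1-n,0]}f_{[1,n]}},\qquad\text{and}\quad\Lambda=\prod_{J\in\mathcal C}L_J\quad P\text{-a.s.}\tag{4}$$

Take $n=p<\infty$. Then $\Phi^2(P)=E_P\Lambda-1$ is Pearson's coefficient between the two blocks. The classical inequality and the Markov property give $\rho(P)\le\Phi(P)$. The next result shows exactly how far this route goes.

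**Proposition 1.** *Let $p<\infty$ and let $\mu$ be nonatomic. If $\sum_{k=1}^pk/(r_k-1)\le1$, then $\sup_{\mathcal U(\eta)}\Phi^2=O(\eta)$. Otherwise this supremum is infinite for every $\eta>0$.*

The first assertion follows by applying Hölder's inequality to (4), with exponent $r_k-1$ for each factor of lag $k$. The second is proved in Appendix A.

For a common order $r$, this route requires $r\ge1+p(p+1)/2$. We shall see that this is the threshold for $\rho$ only when $p\le2$. For larger $p$, the maximal correlation stays small over a range of orders in which $\Phi$ is unbounded.

## 4 The Critical Orders

### 4.1 Main Results

Define
$$g_0=0,\qquad g_1=1,\qquad g_{k+1}=\Big(1-\frac1{r_k}\Big)(2g_k-g_{k-1}).\tag{5}$$
Call $\mathbf r$ *admissible* if $g_{k+1}\ge g_k$ for every integer $1\le k\le p$. We allow $p=\infty$. Admissibility implies $r_k\ge2$, since $g_k\le g_{k+1}\le2(1-1/r_k)g_k$.

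To interpret (5), suppose that $k$ consecutive inputs fall in a rare set with probability $\varepsilon^{g_k}$. On a run of length $k+1$, the lag-$k$ likelihood ratio is $\varepsilon^{-(2g_k-g_{k-1}-g_{k+1})}$. The recursion says that this run contributes an amount of order one to $\phi^2_{k,r_k}$. It therefore describes an adversary who spends the budget at each lag on prolonging the run. If $g$ turns downward, the adversary can prolong the run indefinitely.

Our first result shows that when this strategy fails, so does every other.

**Theorem 1.** *Let $1\le p\le\infty$ and let $\mathbf r$ be admissible. Every $p$-dependent $P\in\mathcal P$ satisfies*
$$\rho(P)\le3\sum_{k=1}^pk\,\phi_{k,r_k}+4\Big(\sum_{k=1}^pk\,\iota_k\Big)^{1/2}.\tag{6}$$

By (1), the second term is also controlled by the coefficients $\phi_{k,r_k}$. Admissibility is necessary, in the following strong sense.

**Theorem 2.** *Let $p<\infty$ and let $\mu$ be nonatomic.*

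*(a) If $\mathbf r$ is admissible, then $\sup_{\mathcal U(\eta)}\rho=\Theta(\sqrt\eta)$ as $\eta\to0$.*

*(b) Otherwise $\sup_{\mathcal U(\eta)}\rho=1$ for every $\eta>0$. This remains true among inputs for which $f_{[0,p]}$ takes finitely many values, all positive.*

The criterion can be made explicit. The calculations are in Appendix A.

**Proposition 2.** *(a) For $p<\infty$, a common order $r$ is admissible if and only if*
$$r\ge r_p^*=\frac1{\sin^2(\pi/(2p+2))}.$$

*(b) For $p=\infty$, the sequence $r_k=4k^2$ is admissible. No sequence with $\limsup_k r_k/k^2<4$ is admissible.*

An inadmissible infinite sequence has an inadmissible initial segment. By Theorem 2(b), no bound of the form (6) can then hold for a nonatomic marginal, whatever the constants.

| $p$ | 1 | 2 | 3 | 4 | 5 | large $p$ |
|---|---|---|---|---|---|---|
| Critical order for $\rho$ | 2 | 4 | $4+2\sqrt2$ | $6+2\sqrt5$ | $8+4\sqrt3$ | $\sim4p^2/\pi^2$ |
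| Critical order for $\Phi$ | 2 | 4 | 7 | 11 | 16 | $\sim p^2/2$ |

### 4.2 Proof of the Correlation Inequality

The difficulty is the event on which $\Lambda$ is large. We charge this event to individual crossing intervals, in a way that requires no moment of $\Lambda$.

Fix $n$ and $\mathcal C$ as in Section 3. Write $[s,t]\prec[s',t']$ if $s'<s$ and $t'>t$. For $I\in\mathcal C$, put
$$D_I=\prod_{J\in\mathcal C:\ I\not\prec J}L_J.$$
In this subsection, $\|\cdot\|$ is the norm of $L^2(P)$.

**Lemma 1 (Decoupling).** *Let $F$, $G$ and $Y$ be nonnegative functions of $X_{[1-n,0]}$, $X_{[1,n]}$ and $X_I$, respectively. Then*
$$E_P\big[FGY D_I^{-1/2}\big]\le\|F\|\,\|G\|\,\|Y\|.$$

*Proof.* Let $I=[s,t]$. We have $I\not\prec J$ exactly when $J\subset[s,n]$ or $J\subset[1-n,t]$. Both inclusions hold exactly when $J\subset I$. Hence (3) gives
$$D_I=\frac{f_{[s,n]}\,f_{[1-n,t]}}{f_I\,f_{[1-n,0]}\,f_{[1,n]}}.$$
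Therefore $FGD_I^{-1/2}=(F'G'f_I)^{1/2}$, where
$$F'=F^2\frac{f_{[1-n,0]}}{f_{[1-n,t]}},\qquad G'=G^2\frac{f_{[1,n]}}{f_{[s,n]}}.$$

Let $a(x_{[s,0]})$ be the integral of $F^2f_{[1-n,0]}$ over the coordinates before $s$. Let $b(x_{[1,t]})$ be the integral of $G^2f_{[1,n]}$ over the coordinates after $t$. Then $E_P[F'|X_I]\le a/f_I$ and $E_P[G'|X_I]\le b/f_I$. The conditional Cauchy–Schwarz inequality yields
$$E_P\big[FGD_I^{-1/2}\,\big|\,X_I\big]\le(ab/f_I)^{1/2}.$$
Since $a$ and $b$ involve disjoint coordinates, $E_P[ab/f_I]\le\int ab=\|F\|^2\|G\|^2$. A second use of Cauchy–Schwarz finishes the proof. □

Admissibility enters through the next lemma. Put $\theta_k=1/(r_k-1)$, and write $\theta_I=\theta_k$ when $I$ has lag $k$.

**Lemma 2 (Weights).** *Let $\mathbf r$ be admissible and let $0\le\tau_J\le\theta_J$ for $J\in\mathcal C$. Define, in order of increasing lag,*
$$\pi_J=\tau_J\Big(1-\sum_{I\prec J}\pi_I\Big).\tag{7}$$
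*Then $0\le\pi_J\le\tau_J$ and $\sum_{J\in\mathcal C}\pi_J\le1$.*

*Proof.* First take $\tau=\theta$, and run (7) over all crossing intervals of lag at most $p$. Call the result $\pi^*$. Put $c_J=1-\sum_{I\prec J}\pi^*_I$, let $C_k$ be the sum of $c_J$ over the $k$ crossing intervals of lag $k$, and let $\sigma_k=\sum_{j\le k}\theta_jC_j$, with $\sigma_0=0$.

An interval of lag $j<k$ precedes exactly $k-j-1$ intervals of lag $k$. Thus
$$C_k=k-\sum_{j<k}(k-j-1)\theta_jC_j,\qquad\text{so}\qquad C_{k+1}-C_k=1-\sigma_{k-1}.$$
It follows that $C_1=1$, $C_2=2$ and $C_{k+1}=2C_k-(1+\theta_{k-1})C_{k-1}$ for $k\ge2$. Comparison with (5) gives $C_k=g_k\prod_{j<k}(1+\theta_j)$. Consequently, for $k\le p$,
$$1-\sigma_k=C_{k+1}-(1+\theta_k)C_k=(g_{k+1}-g_k)\prod_{j\le k}(1+\theta_j)\ge0.$$

Each $c_J$ is positive. Indeed, $c_J=1$ at lag 1, and at lag $k\ge2$ induction gives
$$c_J\ge1-\sigma_{k-2}\ge\sigma_{k-1}-\sigma_{k-2}=\theta_{k-1}C_{k-1}>0.$$
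So the $\pi^*_J$ are positive, and their sum over $\mathcal C$ is at most 1. In particular,
$$\theta_J\sum_{I\in\mathcal C:\,I\not\prec J}\pi_I^*\le\theta_Jc_J=\pi_J^*.\tag{8}$$

Now take a general $\tau$, and list $\mathcal C$ by increasing lag. It suffices to show that no partial sum of $\pi$ exceeds 1. Suppose one does, and reset $\tau$ to zero after the first interval at which this happens. The resulting weights are nonnegative and have sum $\sigma>1$. Choose $J$ to maximize $\pi_J/\pi_J^*$, and call the maximum $\lambda>0$. Then $\tau_J>0$, and (8) gives
$$\pi_J=\tau_J\Big(1-\sigma+\sum_{I\not\prec J}\pi_I\Big)<\theta_J\lambda\sum_{I\not\prec J}\pi_I^*\le\lambda\pi_J^*.$$
This is a contradiction. □

For $I\in\mathcal C$, define the following functions of $X_I$:
$$y_I=\frac{(\log L_I)^+}{\theta_I},\qquad Y_I=\min(y_I,1)\,e^{\max(y_I,1)/2}.$$

**Lemma 3 (Charging).** *If $\mathbf r$ is admissible, then $P$-a.s. on $\{\Lambda\ge e^2\}$,*
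$$\sum_{I\in\mathcal C}\theta_IY_ID_I^{-1/2}\ge1.$$

*Proof.* Fix a sample path. Put $\tau_I=\theta_I\min(y_I,1)$ and $z_I=\max(y_I,1)$. Then $\tau_Iz_I=(\log L_I)^+$, so
$$\sum_J\tau_Jz_J\ge2,\qquad \log D_I\le w_I:=\sum_{J:\,I\not\prec J}\tau_Jz_J.$$
Let $\pi$ be the weights of Lemma 2 for this $\tau$, and let $\sigma$ be their sum. Since $\tau$ is not identically zero, $0<\sigma\le1$. By (7),
$$\sum_I\pi_I(z_I-w_I)=\sum_Jz_J\Big(\pi_J-\tau_J\sum_{I\not\prec J}\pi_I\Big)=(1-\sigma)\sum_J\tau_Jz_J\ge2(1-\sigma).$$
Using $\pi_I\le\tau_I$ and then Jensen's inequality,
$$\sum_I\theta_IY_ID_I^{-1/2}\ge\sum_I\pi_Ie^{(z_I-w_I)/2}\ge\sigma e^{(1-\sigma)/\sigma}\ge1.\qquad□$$

*Proof of Theorem 1.* We may assume that the right side of (6) is finite. By martingale approximation, it suffices to bound $E_P[FG]$ for functions $F$ of $X_{[1-n,0]}$ and $G$ of $X_{[1,n]}$, each with mean 0 and variance 1. Let $Q$ be the product of the laws of these blocks. Then $E_P[FG]=E_Q[FG(\Lambda-1)]$.

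On $\{\Lambda<e^2\}$ we have $|\Lambda-1|\le(e+1)|\sqrt\Lambda-1|$. The squared Hellinger distance is at most the relative entropy, so (4) gives
$$E_Q(\sqrt\Lambda-1)^2\le E_P\log\Lambda\le\sum_kk\,\iota_k.$$
As $E_Q[F^2G^2]=1$, this event contributes at most $(e+1)(\sum_kk\iota_k)^{1/2}$.

By Lemmas 3 and 1, the complementary event contributes at most
$$E_P\big[|FG|;\,\Lambda\ge e^2\big]\le\sum_{I\in\mathcal C}\theta_I\|Y_I\|.$$
Checking $y_I\le1$ and $y_I\ge1$ separately shows that $Y_I^2\le2e\,(e^{y_I}-1-y_I)$. Hence, for $I$ of lag $k$,
$$\|Y_I\|^2\le2e\,E_P\big[L_I^{r_k-1}-1-(r_k-1)\log L_I\big]\le e\,r_k(r_k-1)\,\phi^2_{k,r_k},$$
where the last step uses $\iota_k\ge0$. Since $r_k\ge2$, we obtain $\theta_I\|Y_I\|\le\sqrt{2e}\,\phi_{k,r_k}$. Summing over $I$ proves (6), because $\sqrt{2e}<3$ and $e+1<4$. □

### 4.3 Construction of Persistent Inputs

We now realize the strategy described after (5).

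**Lemma 4 (Persistence).** *Let $p<\infty$ and suppose that $\mathbf r$ is not admissible. There are $q\le p$ and $\gamma>0$ with the following property. Given $\eta>0$, let $\varepsilon>0$ be small enough and let $\mu(A)=\varepsilon$. Then for every $\beta\in[1/2,1)$ there is a $P\in\mathcal U(\eta)$ with*
$$P(X_1,\dots,X_k\in A)=\varepsilon^\gamma\beta^{k-q}\qquad\text{for all }k\ge q.$$
*Its density $f_{[0,p]}$ takes finitely many values, all positive.*

*Proof.* By continuity, there are orders $r_k'>r_k$ that are still inadmissible. Let $\gamma_k$ solve (5) for these orders, and let $q$ be the first index with $\gamma_{q+1}\le\gamma_q$. Then $0=\gamma_0<\gamma_1<\dots<\gamma_q$, and the recursion reads
$$d_k:=2\gamma_k-\gamma_{k-1}-\gamma_{k+1}=\frac{\gamma_{k+1}}{r'_k-1}.$$
Now raise $\gamma_{q+1}$ to $\gamma:=\gamma_q$. This lowers $d_q$ to $\gamma_q-\gamma_{q-1}>0$. With the new values,
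$$0<(r_k-1)d_k<\gamma_{k+1},\qquad k=1,\dots,q.\tag{9}$$

Put $m_k=\varepsilon^{\gamma_k}$ for $k\le q$ and $m_k=\varepsilon^\gamma\beta^{k-q}$ for $k>q$. For small $\varepsilon$, the ratios $b_k=m_k/m_{k-1}$ satisfy
$$b_1<\dots<b_q\le\tfrac12\le\beta=b_{q+1}=b_{q+2}=\cdots.$$
Hence $m_{k-1}-2m_k+m_{k+1}\ge m_{k-1}(1-b_k)^2>0$.

We can therefore define a stationary binary renewal process $Z$, with renewals at its zeros, in which the number $N$ of ones between successive zeros satisfies
$$P(N\ge j)=\frac{m_j-m_{j+1}}{1-m_1},\qquad j\ge0.$$
Its mean cycle length is $1/(1-m_1)$. A zero followed by $j$ ones thus has probability $m_j-m_{j+1}$, and summing over $j\ge k$ shows that $k$ consecutive ones have probability $m_k$. After a run of exactly $j$ ones, the next symbol is 1 with probability $P(N\ge j+1)/P(N\ge j)$. This lies in $(0,1)$ and equals $\beta$ for $j\ge q$. So $Z$ is $q$-dependent, with positive transition probabilities.

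Given $Z$, draw the $X_t$ independently, from $\mu(\cdot|A)$ if $Z_t=1$ and from $\mu(\cdot|A^c)$ otherwise. Since $m_1=\varepsilon$, the marginal is $\mu$. The densities have the stated form, and the ratios $L_I$ are those of $Z$.

It remains to bound the coefficients for $k\le q$. If a symbol strictly inside $I$ is zero, then $L_I=1$ by the renewal property. The remaining event has probability $m_{k-1}$. Given this event, each end symbol is 1 with probability $b_k$, and both are 1 with probability $b_kb_{k+1}$. The likelihood ratios are as follows.

| End symbols | $(1,1)$ | $(1,0)$ or $(0,1)$ | $(0,0)$ |
|---|---|---|---|
| $L_I$ | $\dfrac{b_{k+1}}{b_k}\ge1$ | $\dfrac{1-b_{k+1}}{1-b_k}\le1$ | $1+\dfrac{b_k(b_{k+1}-b_k)}{(1-b_k)^2}\le2$ |

On each of the four cells, $|f_I-\tilde f_I|$ has integral $m_{k-1}b_k(b_{k+1}-b_k)\le m_{k+1}$. Moreover, $\psi_r(x)\le C|x-1|$ on $[0,2]$ and $\psi_r(x)\le Cx^r$ on $[1,\infty)$, with $C$ depending only on $r$. Therefore
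$$\phi^2_{k,r_k}\le4C\,m_{k+1}(b_{k+1}/b_k)^{r_k-1}\le4C\,\varepsilon^{\gamma_{k+1}-(r_k-1)d_k}.$$
By (9), this tends to zero with $\varepsilon$, uniformly in $\beta$. □

*Proof of Theorem 2.* The upper bound in (a) follows from (1) and Theorem 1. For the lower bound, take $\zeta:\mathcal X\to\{\pm1\}$ with mean zero, and the 1-dependent input with $f_{[0,1]}=1+u\,\zeta(x_0)\zeta(x_1)$. It has $\rho\ge u$ and $\phi_{1,r_1}^2\sim u^2$ as $u\downarrow0$.

For (b), use Lemma 4. The indicators of $\{X_{1-q},\dots,X_0\in A\}$ and $\{X_1,\dots,X_q\in A\}$ have correlation $(\beta^q-\varepsilon^\gamma)/(1-\varepsilon^\gamma)$. This tends to 1 as $\beta\to1$. □

## 5 Sensitivity over Long Horizons

### 5.1 A Fixed Horizon

For a bounded $h:\mathcal X^T\to\mathbb R$, recall the symmetrization of [7]:
$$H_k(x_0,\dots,x_k)=\sum_{t=k+1}^TE_0[h\mid X_{t-k}=x_0,\dots,X_t=x_k].$$
Its residual is $R_k=(1-\mathsf E_{\rm first})(1-\mathsf E_{\rm last})H_k$, where the two operators integrate out $x_0$ and $x_k$. Put
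$$\Xi(h)=\sum_{k=1}^p sd_0(R_k),$$
where $sd_0$ is the standard deviation under $P_0$.

**Proposition 3.** *Let $p<\infty$, and let the orders $r_k>1$ be arbitrary. There is a constant $C$, depending only on $p$ and $\mathbf r$, such that for all $T$, all bounded $h$ and all $0<\eta\le1$,*
$$\Big|\sup_{P\in\mathcal U(\eta)}E_Ph-E_0h-\Xi(h)\sqrt\eta\Big|\le C\,T^2\|h\|_\infty\,\eta.$$

The proof is in Appendix A. Replacing $h$ by $-h$ gives the corresponding statement for the infimum. In particular, the bounds in [7, Theorem 4] are tight to first order for a common radius, and the coefficient does not depend on $\mathbf r$.

### 5.2 A Queue in Steady State

Let the $X_t$ be the interarrival times of a first-come-first-served single-server queue. We assume the following.

- The service times $V_t\ge0$ are i.i.d. and independent of the arrivals. They have mean 1 and a finite moment generating function near zero.
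- The law $\mu$ on $[0,\infty)$ is nonatomic, has mean greater than 1, and satisfies $\mu([0,1))>0$.

These conditions cover the $M/M/1$ model in [7]. Put
$$S_n=\sum_{t=1-n}^0(V_t-X_t),\qquad W_T=\sup_{0\le n\le T}S_n.$$
By Loynes' construction [9], $W_T$ is distributed as the waiting time of customer $T+1$ in an initially empty queue, and $W_\infty$ as the steady-state waiting time. For finite $T$, the cost $h_T=E[W_T\mid X]$ depends on $T$ inputs and lies in $[0,T]$. Write $\Xi_T=\Xi(h_T)$.

**Theorem 3.** *Let $p<\infty$. Under the assumptions above, $E_0W_\infty$ is finite and $\Xi_T$ converges to a finite limit $\Xi_\infty$.*

*(a) If $\mathbf r$ is admissible, then as $\eta\to0$,*
$$\sup_{P\in\mathcal U(\eta)}E_PW_T=E_0W_T+\Xi_T\sqrt\eta+O\big(\eta\log^3(1/\eta)\big),$$
*uniformly over $1\le T\le\infty$. The same holds for the infimum, with $-\Xi_T$ in place of $\Xi_T$.*

*(b) Otherwise, for every $\eta>0$ there is a $c>0$ such that $\sup_{\mathcal U(\eta)}E_PW_T\ge cT$ for all $T$. In particular, $\sup_{\mathcal U(\eta)}E_PW_\infty=\infty$.*

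*Proof.* We use the inequality of Fan, Jiang and Sun [5, Theorem 2.1]. Let $\{\xi_j\}$ be a stationary Markov chain on a standard Borel space whose transition operator has norm $\lambda<1$ on mean-zero $L^2$ functions. If $\chi_j$ takes values in an interval of length $\ell_j$, then for all real $z$,
$$E\exp\Big(z\sum_j\big(\chi_j(\xi_j)-E\chi_j(\xi_j)\big)\Big)\le\exp\Big(\frac{1+\lambda}{1-\lambda}\cdot\frac{z^2}8\sum_j\ell_j^2\Big).$$

Let $P\in\mathcal P$ be $p$-dependent with $\rho(P)\le1/2$. Its consecutive blocks of $p$ inputs form such a chain, with $\lambda\le1/2$. Choose $a$ and $b$ with $1<a<E_0\min(X_0,b)$. Apply the inequality to the block sums of $\min(X_t,b)$, and Chernoff's bound to the service times. This gives
$$P(S_n>0)\le P\Big(\sum_{t=1-n}^0X_t\le an\Big)+P\Big(\sum_{t=1-n}^0V_t>an\Big)\le Ce^{-cn},$$
with constants that do not depend on $P$. Since $0\le W_n-W_{n-1}\le V_{1-n}I(S_n>0)$, Cauchy–Schwarz gives, with new constants,
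$$\|W_n-W_{n-1}\|_{L^2(P)}\le Ce^{-cn}.\tag{10}$$
This applies to $P_0$, so $E_0W_\infty<\infty$.

The residual $R_k$ is linear in $h$. It is unchanged when an unused input is added at either end of the horizon, since the additional term in $H_k$ is then annihilated. For a horizon $n$, it satisfies $sd_0(R_k)\le n\|h\|_{L^2(P_0)}$. Hence (10) yields
$$|\Xi_n-\Xi_{n-1}|\le Cpn\,e^{-cn},\tag{11}$$
and $\Xi_\infty$ exists.

For (a), Theorem 1 gives $\rho\le1/2$ throughout $\mathcal U(\eta)$ once $\eta$ is small. Let $N=\lceil K\log(1/\eta)\rceil$ for a large constant $K$. If $T\le N$, Proposition 3 gives an error of at most $CN^3\eta$. If $N<T\le\infty$, then (10) and (11) show that replacing $T$ by $N$ changes each of $E_PW_T$, $E_0W_T$ and $\Xi_T$ by $O(\eta)$, uniformly in $P$ and $T$. The claim follows.

For (b), choose $x<1$ with $\mu([0,x])>0$, and apply Lemma 4 with $A\subset[0,x]$. Then
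$$E_PW_T\ge E_P[S_T;\ X_{1-T},\dots,X_0\in A]\ge(1-x)T\varepsilon^\gamma\beta^T.$$
Let $\beta\to1$. □

## 6 Concluding Remarks

For the queue above, Lam's Pearson formulation extends to the steady-state mean when $p=1$, and fails to do so for every $p\ge2$. The failure can be repaired without changing the coefficients that one simulates. It suffices to calibrate the neighborhood with a divergence of order $r_p^*$, and no smaller common order will do. The orders $4k^2$ serve for every number of lags.

We have not optimized the constants in (6) or the logarithm in Theorem 3. The negative part of Theorem 3 concerns the mean waiting time, and does not rule out a steady-state expansion for bounded performance measures under inadmissible orders. We also leave open the classification of divergences outside the power family.

## A Remaining Proofs

*Proof of Proposition 1, second assertion.* Suppose that $\sum_kk\theta_k>1$, where $\theta_k=1/(r_k-1)$. Fix a small $\delta>0$, let $N$ be large, and put $n_k=\lfloor N^{\theta_k}\rfloor$ and $a=\sqrt{\delta/N}$.

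Since $\mu$ is nonatomic, a finite partition of $\mathcal X$ lets each input carry the following independent attributes:

- a mark, which is *left*, *right* or *none* with probabilities $a$, $a$ and $1-2a$;
- for each $0\le i<k\le p$, two labels $\xi^{i,k}$ and $\zeta^{i,k}$, uniform on $\{1,\dots,n_k\}$.

Keep the marks i.i.d., and call $(t,t+1)$ a *junction* if its marks are (left, right). At each junction, and for every $(i,k)$, couple the labels so that $\xi^{i,k}_{t-i}=\zeta^{i,k}_{t-i+k}$. Leave all other randomness independent.

No label occurs in two of these equations. The marginal is therefore $\mu$, and $f_I$ is a product with one factor for each equation whose two ends lie in $I$. That factor is $n_k$ times the indicator of the equation. It follows that $P$ is $p$-dependent, and that $L_I=n_k^{\,j}$ a.s. when $I$ has lag $k\le p$ and contains $j$ junctions.

Any $m$ specified pairs are all junctions with probability at most $a^{2m}$, because overlapping pairs cannot both be junctions. Hence
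$$E_PL_I^{r_k-1}\le E_PN^j\le(1+a^2N)^k=(1+\delta)^k.$$
So $P\in\mathcal U(\eta)$ for small $\delta$, whatever the value of $N$. When $(0,1)$ is a junction, every crossing interval contains it. By (4),
$$E_P\Lambda\ge\frac\delta N\prod_{k=1}^pn_k^k\to\infty\qquad\text{as }N\to\infty.\qquad□$$

*Proof of Proposition 2.* For (a), write $1/r=\sin^2\omega$ with $0<\omega<\pi/2$. The solution of (5) is $g_k=\cos^{k-1}\omega\,\sin(k\omega)/\sin\omega$. Therefore
$$g_{k+1}-g_k=\cos^{k-1}\omega\,\cos((k+1)\omega).$$
The first multiple of $\omega$ that exceeds $\pi/2$ is less than $\pi$. So these differences are nonnegative for all $k\le p$ exactly when $(p+1)\omega\le\pi/2$.

For (b), if $r_k=4k^2$, induction gives $g_{k+1}=g_k(2k+1)/(2k)$. Conversely, let $\mathbf r$ be admissible and put $x_k=1-g_{k-1}/g_k\in[0,1]$. Then (5) becomes $x_{k+1}=(x_k-\theta_k)/(1+x_k)$. For $v_k=kx_k$, this gives
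$$v_{k+1}-v_k=\frac{v_k-v_k^2-k(k+1)\theta_k}{k(1+x_k)}.$$
Suppose that $\limsup r_k/k^2<4$. Then $k(k+1)\theta_k\ge1/4+\delta$ for some $\delta>0$ and all large $k$. As $v-v^2\le1/4$, the increments are eventually at most $-\delta/(2k)$. This contradicts $v_k\ge0$. □

*Proof of Proposition 3.* Norms are taken under products of $\mu$, and $C$ denotes constants depending only on $p$ and $\mathbf r$.

*Step 1: Linearization.* Let $P\in\mathcal U(\eta)$. For $I=[s,t]$ of lag $k\ge1$, with interior $I^\circ=[s+1,t-1]$, put
$$u_I=f_I-\tilde f_I,\qquad e_I=\frac{(f_{[s,t-1]}-f_{I^\circ})(f_{[s+1,t]}-f_{I^\circ})}{f_{I^\circ}}.$$
Then $u_I+e_I=f_I-f_{[s,t-1]}-f_{[s+1,t]}+f_{I^\circ}$. Summing over the subintervals of $[1,T]$ with positive lag gives
$$f_{[1,T]}-1=\sum_I(u_I+e_I).$$

Let $\alpha_s$ and $\alpha_t$ be the $L^1$ distances from $\mu$ of the conditional laws of $X_s$ and $X_t$ given $X_{I^\circ}$. Then $\|e_I\|_1=E_P[\alpha_s\alpha_t]$. By the chain rule, the mutual information between either end input and $X_{I^\circ}$ is $\sum_{j<k}\iota_j$. This is at most $C\eta$, by (1) and because $\iota_j=0$ for $j>p$. Pinsker's inequality and Cauchy–Schwarz now give $\|e_I\|_1\le C\eta$.

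By stationarity, $u_I$ is a translate of $u_k:=u_{[0,k]}$. This function vanishes for $k>p$, and it integrates to zero in its first variable and in its last. Thus $\int H_ku_k=\int R_ku_k$, and
$$\Big|E_Ph-E_0h-\sum_{k=1}^p\int R_ku_k\Big|\le CT^2\|h\|_\infty\eta.\tag{12}$$
Put $M_k=\|R_k\|_\infty\le4T\|h\|_\infty$, and note that $sd_0(R_k)=\|R_k\|_2$.

*Step 2: Upper bound.* Fix $k\le p$ with $R_k\ne0$, and let $I=[0,k]$. The function $\psi=\psi_{r_k}$ is convex and smooth near 1, with $\psi(1)=\psi'(1)=0$ and $\psi''(1)=2$. Expanding its convex conjugate at zero, we find a constant $K$ such that
$$z(x-1)\le\psi(x)+z^2/4+C|z|^3\qquad\text{for }x\ge0,\ |z|\le2/K.$$
Let $\nu=\|R_k\tilde f_I^{1/2}\|_2$ and $\lambda=2\sqrt\eta/(\nu+KM_k\sqrt\eta)$. Take $z=\lambda R_k$ and $x=L_I$, and integrate against $\tilde f_I$. This gives
$$\int R_ku_k\le\frac\eta\lambda+\frac{\lambda\nu^2}4+C\lambda^2M_k\nu^2\le\nu\sqrt\eta+CM_k\eta.$$
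Bounding Hellinger distances by relative entropies,
$$\|\tilde f_I^{1/2}-1\|_2\le\|\tilde f_I^{1/2}-f_I^{1/2}\|_2+\|f_I^{1/2}-1\|_2\le\sqrt{\iota_k}+\sqrt{E_P\log f_I}\le C\sqrt\eta.$$
Here we used $E_P\log f_I=\sum_{j\le k}(k+1-j)\iota_j$. Hence $\nu\le\|R_k\|_2+CM_k\sqrt\eta$, and
$$\int R_ku_k\le\|R_k\|_2\sqrt\eta+CM_k\eta.$$
Together with (12), this proves the upper bound.

*Step 3: Lower bound.* For a large constant $K$, prescribe
$$u_k=\frac{\sqrt\eta\,R_k}{\|R_k\|_2+KM_k\sqrt\eta},$$
with $u_k=0$ if $R_k=0$. Then $\delta_k:=\|u_k\|_\infty\le1/K$ and $\|u_k\|_2\le\sqrt\eta\,(1-K\delta_k)$.

Define $f_{[0,k]}=\tilde f_{[0,k]}+u_k$ successively for $k=1,\dots,p$, where $\tilde f_{[0,k]}$ is built from translates of the earlier densities. The map $(a,b,c)\mapsto ab/c$ is Lipschitz near $(1,1,1)$. For large $K$, induction therefore shows that all the functions $f$ and $\tilde f$ lie in $[1/2,2]$, and that
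$$\|f-1\|_m+\|\tilde f-1\|_m\le C\max_j\|u_j\|_m\qquad\text{for }m=2,\infty,$$
with $C$ independent of $K$.

Integrating out either end variable of $f_{[0,k]}$ returns the preceding density. So $f_{[0,p]}$ defines a $p$-dependent $P\in\mathcal P$ with the prescribed $u_k$. Since $\psi_r(1+x)\le x^2(1+C|x|)$ for $|x|\le1$,
$$\phi_{k,r_k}\le(1+C\delta_k)\,\|u_k\tilde f_{[0,k]}^{-1/2}\|_2\le(1+C\delta_k)\big(1-K\delta_k+C\delta_k\big)\sqrt\eta.$$
This is at most $\sqrt\eta$ once $K\ge2C$, so $P$ is feasible. Finally,
$$\int R_ku_k\ge\|R_k\|_2\sqrt\eta-KM_k\eta,$$
and (12) completes the proof. □
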